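# Verified Elimination for Offline-to-Online Contextual Learning with Unknown Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms that use shifted offline data are normally given a bound on the shift, and impossibility results suggest that they need one. We show that in linear contextual bandits this bound is worth only an additive $\sqrt T$ in minimax regret, up to logarithmic factors. We determine the minimax rate under a known bound, for every offline design and for shift sets that include balls, ellipsoids and boxes. We then give one algorithm, verified phased elimination (Verify-PE), that attains this rate plus $\sqrt T$ for all shift sizes simultaneously. Its regret is always $\tilde O(d\sqrt T)$ and falls to $\tilde O(\sqrt T)$ on accurate data, for arbitrary action sets drawn from an unknown distribution. A variant adapts to a shift measured in rewards rather than parameters. The additive $\sqrt T$ is unavoidable, and the gain disappears if the offline data only recommend an action.

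## 1 Introduction

Logged data can shorten online exploration, but they often come from a different environment. Cheung and Lyu (2024) showed how UCB can use such data when a bound $V$ on the shift is available. Li et al. (2026) did the same for Thompson sampling, and asked for gap-independent guarantees and for an extension to contextual problems.

Two questions remain open in the contextual case. The first is how much shifted data can help: existing upper and lower bounds match only for special offline designs. The second is whether the learner has to know $V$. This number describes an environment the learner has not yet seen, and a value that is too small voids the guarantee. The assumption is defended by lower bounds for multi-armed bandits, which carry over to linear bandits (Zhou et al., 2027).

We answer both questions. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of the offline Gram matrix, and suppose the parameter moves by at most $V$ in Euclidean norm. Up to logarithmic factors, the minimax regret with $V$ known is

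$$\min\Big\{T,\ \ d\sqrt T,\ \ TV+\min_{k\ge0}\Big[k\sqrt T+T\Big(\sum_{i>k}\lambda_i^{-1}\Big)^{1/2}\Big]\Big\}.$$

**The same rate, plus $\sqrt T$, is attainable with no knowledge of $V$.**

The reason is that checking a model costs less than learning one. Learning all rewards to accuracy $\Delta$ can take $d^2/\Delta^2$ rounds, whereas a good model can be certified to that accuracy in about $d/\Delta^2$ rounds. The difficulty is that an offline model is never exact. The check must tolerate estimation error, uncovered directions and moderate shift, and it must be designed from too few contexts to learn their distribution.

## 2 Related Work

**Offline-to-online linear bandits.** For unshifted data, Chandak et al. (2026) prove matching bounds on the unit ball in two regimes: equal coverage, and $k$ uncovered directions. Zhang et al. (2025) and Zhou et al. (2027) give optimistic algorithms under a known Euclidean bound. The former also give a pricing algorithm for unknown bias, with a sublinear worst-case guarantee. Han et al. (2026) use ellipsoidal bounds and propose estimating them online. Their adaptive guarantee involves trajectory-dependent quantities and has no matching lower bound.

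**Hints and model selection.** The closest precedent is Cutkosky et al. (2022). When the action set is the unit ball, they obtain regret $\tilde O(\sqrt T)$ against a hinted action and $\tilde O(d\sqrt T)$ in the worst case, with an optimal trade-off. Foster et al. (2019) exploit the low cost of testing for model selection. General methods for combining algorithms give $\tilde O(k^2\sqrt T)$ when one of a nested family of models, of dimension $k$, is exactly correct (Cutkosky et al., 2020). Our problem requires the optimal dependence on the error of an inexact model.

**Techniques.** We build on elimination with optimal designs (Lattimore and Szepesvári, 2020) and on representing policies by their mean features (Hanna et al., 2023). The verifier uses Levin's multiscale sampling idea (see Goldreich, 2017). Appendix B uses an exponential Bernoulli factory (Dughmi et al., 2017), and its test is related to work on convex and imprecise null hypotheses (Blanchard et al., 2018; Kania et al., 2025). Our class of shift sets and its reduction to rectangles follow Donoho et al. (1990).

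## 3 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $T\ge2$ be known. In round $t$ the learner sees a finite nonempty action set $\mathcal A_t\subset\mathbb B$ of any size. These sets are i.i.d. from an unknown distribution, so a fixed action set is a special case. The learner picks $A_t\in\mathcal A_t$ and receives $R_t=\langle A_t,\theta\rangle+\text{noise}$, where $\theta\in\mathbb B$. The noise is drawn afresh from a centered 1-sub-Gaussian law that may depend on $(\mathcal A_t,A_t)$. The regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle a-A_t,\theta\rangle .$$

The offline data have fixed features $z_1,\dots,z_N$ and rewards $y_n=\langle z_n,\theta^{\rm off}\rangle+\text{noise}$, with independent centered noise of variance at most one. Let $H=\sum_nz_nz_n^\top$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$, and put

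$$\sigma_k=\Big(\sum_{i>k}\lambda_i^{-1}\Big)^{1/2}\in[0,\infty].$$

A *shape* is a nonempty compact convex set $\mathcal B$ that is invariant under sign changes of coordinates and for which $\{(b_i^2)_i:b\in\mathcal B\}$ is convex. The coordinates may refer to any orthonormal basis, unrelated to $H$. Define

$$w_k=\min_{|I|\le k}\ \max_{b\in\mathcal B}\Big(\sum_{i\notin I}b_i^2\Big)^{1/2}.$$

The default shape $\mathbb B$ assumes nothing about the shift and has $w_k=1$ for $k<d$. An ellipsoid with semi-axes $v_1\ge v_2\ge\cdots$ has $w_k=v_{k+1}$. A box with these half-sides has $w_k^2=\sum_{i>k}v_i^2$. In all cases $w_d=\sigma_d=0$.

Let $\mathcal I(V)$ be the set of instances with $\theta-\theta^{\rm off}\in V\mathcal B$. Our benchmark is

$$\Psi(H,V)=\min\Big\{T,\ \min_{0\le k\le d}\big[k\sqrt T+T(\sigma_k+Vw_k)\big]\Big\}.$$

**Useful Notations.** A policy $\pi$ selects an action from each action set. Its mean feature is $x(\pi)=\mathbb E\,\pi(\mathcal A)$, and $\operatorname{gap}(\pi)$ is its expected regret per round. The greedy policy $\pi_u$ maximizes $\langle a,u\rangle$ with fixed tie-breaking, so $\operatorname{gap}(\pi_u)\le2\|u-\theta\|$. For a distribution $p$ on policies, write $\|v\|_p^2=\mathbb E_{\pi\sim p}\langle x(\pi),v\rangle^2$. For a matrix $W$, write $\|v\|_W^2=v^\top Wv$.

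The letters $c,C$ denote universal constants. The notation $\tilde O$ hides a universal constant and a universal power of $\log T$, and nothing else.

## 4 Algorithm

Verify-PE takes three inputs:

- an anchor $\theta_0\in\mathbb R^d$, computed from the offline data;
- subspaces $\{0\}=S_0\subset S_1\subset\cdots$, with $\dim S_k\le k$ and $S_d=\mathbb R^d$, which list directions from least to most trusted;
- a budget $\rho\le\sqrt T$ from $\{1,2,4,\dots\}$.

Let $P_k$ be the orthogonal projection onto $S_k^\perp$. Set $L=\lceil C_0\log T\rceil$ and $\gamma=C_1L^{5/2}$ for large universal constants $C_0,C_1$.

Let $U_0=\{\theta_0\}$. For $j\ge1$, let $U_j$ be a $1/T$-net of $(\theta_0+S_j)\cap2\mathbb B$ with at most $(1+4T)^j$ points. The class $\Pi_k=\{\pi_u:u\in U_0\cup\dots\cup U_k\}$ has at most $e^{kL}$ members for $k\ge1$.

**Algorithm 1: Verify-PE** (stopped after $T$ rounds)

1. Set $\mathcal P\leftarrow\Pi_\rho$.
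2. For $\Delta=1,\frac12,\dots,\frac1\rho$, run a phase with $k=\rho\Delta$ and $\tau=\Delta/\sqrt k$:
   - (a) If $\mathcal P\cap\Pi_k$ is empty, go to step 3. Otherwise set $\mathcal P\leftarrow\mathcal P\cap\Pi_k$.
   - (b) Run **Design** to obtain $\hat x$, $p$ and $\tilde x$.
   - (c) For $j=1,2,4,\dots,k$, repeat $4L$ times: compute $\hat\theta=\mathbf{Fit}(j)$ and run $\mathbf{Verify}(\hat\theta)$. Stop at the first acceptance. If there is none, go to step 3.
   - (d) Keep the $\pi\in\mathcal P$ with $\langle\hat x(\pi),\hat\theta\rangle\ge\max_{\pi'\in\mathcal P}\langle\hat x(\pi'),\hat\theta\rangle-3\gamma\Delta$.
3. For the remaining rounds, play $\pi_{\theta_0}$ if it is in $\mathcal P$, and any member of $\mathcal P$ otherwise.

A *feature estimate* plays any member of $\mathcal P$ for $n_0=\lceil36L/\tau^2\rceil$ fresh rounds. For every $\pi\in\mathcal P$, it records the average of $\pi(\mathcal A_t)$ over those rounds. Put $\Lambda_j=P_j/j+\tau^2I$.

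**Design.** Take a feature estimate $\hat x$. Set $\eta=1/(12L)$, $\kappa_r=2k\eta^{-2}(1+12\eta)^{r-1}$ and $M_1=\Lambda_k$. For $r=1,\dots,L$:

- Choose a nonnegative measure $\mu_r$ on $\mathcal P$ that maximizes $G_r(\mu)-\kappa_r|\mu|$, where $|\mu|$ is the total mass and
$$G_r(\mu)=\log\det\Big(M_r+\sum_\pi\mu(\pi)\hat x(\pi)\hat x(\pi)^\top\Big)-\log\det M_r.$$
- Take a new feature estimate $x_r$ and set $M_{r+1}=M_r+(1+\eta)\sum_\pi\mu_r(\pi)x_r(\pi)x_r(\pi)^\top$.

Let $p$ be proportional to $\sum_r\mu_r$, or uniform if this sum is zero. Finally, take one more feature estimate $\tilde x$.

**Fit$(j)$.** Play $n=\lceil j/\tau^2\rceil$ independent draws $\pi_t\sim p$. Let $\hat g=\frac1n\sum_tR_t\tilde x(\pi_t)$ and $\tilde\Sigma=\mathbb E_p\,\tilde x\tilde x^\top$. Return a minimizer of $\|u\|_{\tilde\Sigma}^2-2\langle u,\hat g\rangle$ over

$$\mathcal C_j=\{u\in\mathbb B:\|P_j(u-\theta_0)\|\le\tau\sqrt j\}.$$

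If $\mathcal C_j$ is empty, this value of $j$ is skipped.

**Verify$(u)$.** Let $\beta=96\sqrt L\,\tau$. For each $h\in\{\beta,2\beta,4\beta,\dots\}$ with $h\le2$, draw $h^2/\beta^2$ policies independently from $p$ and play each one $\lceil160L/h^2\rceil$ times. Reject if, for some draw, the average of $R_t-\langle A_t,u\rangle$ exceeds $h/2$ in absolute value. Otherwise accept.

**Intuition behind verification.** A model that is wrong on average under $p$ is either slightly wrong on many policies or badly wrong on a few. Each scale $h$ handles one such case, at a cost that does not involve the number of policies.

**Intuition behind the shrinking dimension.** Verifying a $k$-dimensional model to accuracy $\Delta$ costs regret about $k/\Delta$. The choice $k=\rho\Delta$ keeps this cost at $\rho$ in every phase.

## 5 Theoretical Results and Discussions

**Theorem 1.** *Fix any offline design $H$ and any shape $\mathcal B$.*

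*(a) With inputs computed from the offline data, $\mathcal B$ and $T$ alone, Verify-PE satisfies*
$$\mathrm{Reg}(T)\le\tilde O\big(\Psi(H,V)+\sqrt T\big)$$
*on $\mathcal I(V)$, simultaneously for all $V\ge0$.*

*(b) For each $V$, every algorithm, even one that knows $V$, has regret at least $c\,\Psi(H,V)$ on some instance of $\mathcal I(V)$ with a fixed action set and Gaussian noise.*

It follows that $\Psi$ is the minimax rate for known $V$, up to logarithmic factors. If $\Psi\ge\sqrt T$, part (a) attains it. Otherwise $\Psi=T(\sigma_0+Vw_0)$, and the greedy policy of offline least squares has regret at most $2\Psi$.

The upper bound comes from a guarantee that holds for any anchor.

**Theorem 2.** *Fix $\theta_0$, $(S_k)$ and $\rho$.*

*(a) Verify-PE satisfies*
$$\mathrm{Reg}(T)\le\tilde O\Big(\rho+\min_{j\ge0}\Big\{\frac{jT}\rho+T\,\|P_j(\theta-\theta_0)\|\Big\}\Big).$$

*(b) Let $\theta_0\in\mathbb B$ and $\varepsilon_\infty=\mathbb E\max_{a\in\mathcal A}|\langle a,\theta-\theta_0\rangle|$. The variant in Appendix B, which does not know $\varepsilon_\infty$, satisfies*
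$$\mathrm{Reg}(T)\le\tilde O\big(\rho+\min\{dT/\rho,\ T\varepsilon_\infty\}\big).$$

Part (b) measures shift as the multi-armed literature does, by the change in the reward of each action. This can be far smaller than the distance between the parameters.

The next theorem gives the limits of adaptation.

**Theorem 3.** *Fix any $H$ and any algorithm, and let $R_1$ be its worst-case regret over all instances.*

*(a) Let $d\ge2$, and let $R_0$ be its worst-case regret when $\theta=\theta^{\rm off}$. Then $R_1\ge c\min\{T,\ dT/R_0\}$.*

*(b) For all large $d$ there is a finite action set containing $0$ with the following property. If $R_0$ is the worst-case regret on this set when action $0$ is optimal both offline and online, then $R_1\ge c\min\{T,\ d^2T/R_0\}$.*

Part (a) is the familiar argument of Lattimore (2015), which also underlies Cutkosky et al. (2022) and Cheung and Lyu (2024). It shows that the trade-off in $\rho$ is optimal. In particular, a nontrivial $\tilde O(d\sqrt T)$ guarantee forces the additive $\sqrt T$, up to logarithms, even with unlimited unshifted data.

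**Intuition of the regret bound.** The learner relearns $k$ directions online at a price of $\sqrt T$ each, and accepts the offline error in the others. Verify-PE competes with the best $k$. For $H=(N/d)I$ and $\mathcal B=\mathbb B$, its regret is
$$\tilde O\big(\min\{d\sqrt T,\ \sqrt T+TV+Td/\sqrt N\}\big).$$

**Comparison with known-shift algorithms.** Suppose that $k\ge1$ directions are uncovered, the other eigenvalues tend to infinity, and $V=k/\sqrt T$. The bounds of Zhang et al. (2025) and Zhou et al. (2027) then reduce to $\tilde O(d\sqrt T)$, although both use $V$. Verify-PE achieves the optimal $\tilde O(k\sqrt T)$ without it.

**Comparison with Cutkosky et al. (2022).** By Theorem 3(b), their guarantee for action hints does not extend to general action sets. A learner with a nontrivial $\tilde O(d\sqrt T)$ guarantee can gain only logarithmic factors from a perfect hint. Likewise, $T\varepsilon_\infty$ in Theorem 2(b) cannot be replaced by the regret of the offline greedy policy. The gain comes from predicting rewards.

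**Relation to the impossibility results.** The two-armed example of Cheung and Lyu (2024) excludes a gain by a power of $T$ in fixed dimension. Our gain is a factor of up to $d$. The guarantee we preserve is $d\sqrt T$, the minimax rate over all action sets. We do not preserve the smaller online rates available for few actions, and Theorem 1(b) is likewise a worst case over action sets.

## 6 Proof Sketch

The central step is that Design produces a distribution $p$ with

$$\max_{\pi\in\mathcal P}|\langle\hat x(\pi),v\rangle|\le CL\big(\sqrt k\,\|v\|_p+\|P_kv\|+\Delta\|v\|\big)\qquad\text{for all }v.\tag{1}$$

The approximation error $\|P_kv\|$ is not multiplied by $\sqrt k$. A single optimal design computed from $\hat x$ need not satisfy (1), because it can overfit the observed contexts. Design corrects this with fresh estimates, and the mass of the correction halves at each repetition.

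By (1), it suffices to verify that $\|\hat\theta-\theta\|_p$ is $\tilde O(\tau)$. This takes $\tilde O(1/\tau^2)$ rounds, and fitting $j$ directions takes $O(j/\tau^2)$. Since $1/\tau^2=\rho/\Delta$ and the active policies have gap $\tilde O(\Delta)$, a phase that stops at $j$ costs $\tilde O(j\rho)$.

For Theorem 2(b), the anchor must pass even when $\|\theta-\theta_0\|_p$ is much larger than $\tau$. We use a test based on the distance to a symmetric convex set.

## 7 Conclusion

In linear contextual bandits, the minimax value of shifted offline data is given by $\Psi$, and ignorance of the size of the shift costs an additive $\sqrt T$ up to logarithms. These results are statistical: Verify-PE enumerates a net of policies, and its logarithmic factors are large. Whether an efficient method, such as a form of Thompson sampling, has the same guarantee remains open.

## References

- Blanchard, Carpentier, Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760.
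- Chandak, Tkachuk, Tan, Szepesvári (2026). Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990.
- Cheung, Lyu (2024). Online bandits with (biased) offline data. arXiv:2405.02594.
- Cutkosky, Dann, Das, Zhang (2022). Leveraging initial hints for free in stochastic linear bandits. arXiv:2203.04274.
- Cutkosky, Das, Purohit (2020). Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115.
- Donoho, Liu, MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics*.
- Dughmi, Hartline, Kleinberg, Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- Foster, Krishnamurthy, Luo (2019). Model selection for contextual bandits. *NeurIPS*.
- Goldreich (2017). *Introduction to Property Testing*.
- Han, Lin, Ding, Zhang (2026). Direction-aware offline-to-online learning in linear contextual bandits. arXiv:2604.24016.
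- Hanna, Yang, Fragouli (2023). Contexts can be cheap. *COLT*.
- Kania, Manole, Wasserman, Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.
- Lattimore (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Lattimore, Szepesvári (2020). *Bandit Algorithms*.
- Li, Fu, Chen, Kong (2026). Sample-mean anchored Thompson sampling for offline-to-online learning with distribution shift. arXiv:2605.10289.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Zhang, Zhu, Xie (2025). Contextual online pricing with (biased) offline data.
- Zhou, Wu, Li, Chen, Kong (2027). Hybrid linear bandits with biased offline data. arXiv:2612.40103.

## Appendix A. Proof of Theorems 2(a) and 1(a)

Call an event *negligible* if its conditional probability given the past is at most $\mathrm{poly}(T,L)e^{-L}$, for a universal polynomial. We exclude $\mathrm{poly}(T,L)$ such events. For large $C_0$ their union has probability at most $1/T$, so it adds at most $2$ to the regret. In the analysis we let the phases run past round $T$. Each action set is independent of the past, so the regret is the expected sum of the gaps of the policies played.

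The following lemmas are proved in Appendix D. The facts (F1)–(F5) are stated in Appendix E.

**Lemma 1.** *Design takes $\tilde O(1/\tau^2)$ rounds. Outside a negligible event, $\max_\pi\|\hat x(\pi)-x(\pi)\|\le\Delta/2$, $\ \mathbb E_p\|\tilde x-x\|^2\le\tau^2$, and*
$$\max_{\pi\in\mathcal P}\|x(\pi)\|^2_{(\Lambda_k+\mathbb E_pxx^\top)^{-1}}\le CkL^2.\tag2$$
*These bounds imply (1).*

**Lemma 2.** *On the event of Lemma 1, if $\theta\in\mathcal C_j$, then Fit$(j)$ returns $\hat\theta$ with $\|\hat\theta-\theta\|_p\le12\tau$ with probability at least $1/2$.*

**Lemma 3.** *For $u\in\mathbb B$, Verify$(u)$ takes at most $L/\tau^2$ rounds. If $\|u-\theta\|_p\le12\tau$, it accepts with probability at least $1/2$. If $\|u-\theta\|_p>215L^{3/2}\tau$, acceptance is negligible.*

Call $\hat\theta$ *accurate* if $|\langle\hat x(\pi),\hat\theta\rangle-\langle x(\pi),\theta\rangle|\le\gamma\Delta$ for all $\pi\in\mathcal P$. For an accurate $\hat\theta$, the triangle inequality gives the following property of step 2(d).

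**(E)** Every active policy with gap at most $\gamma\Delta$ survives. If there is one, every survivor has gap at most $6\gamma\Delta$.

*Proof of Theorem 2(a).* Fix $j$ and let $\varepsilon=\|P_j(\theta-\theta_0)\|$. We may assume $j\le\rho$ and $\varepsilon\le1$, since otherwise the bound exceeds $T$. Call a phase *regular* if $k\ge j$ and $\Delta\ge\varepsilon$. The regular phases form a nonempty initial segment.

Let $\pi^\circ=\pi_{\theta_0}$ if $j=0$. Otherwise let $\pi^\circ=\pi_u$, where $u\in U_j$ is within $1/T$ of the projection of $\theta$ onto $\theta_0+S_j$. In every regular phase, $\pi^\circ\in\Pi_k$ and $\operatorname{gap}(\pi^\circ)\le2(\varepsilon+1/T)\le\gamma\Delta$.

*Accepted candidates are accurate.* Let $\hat\theta$ be accepted in a regular phase, and put $v=\hat\theta-\theta$. Then $\|v\|\le2$, and $\|v\|_p\le215L^{3/2}\tau$ by Lemma 3. Since $\hat\theta\in\mathcal C_{j'}$ for some $j'\le k$, we also have $\|P_kv\|\le\tau\sqrt{j'}+\varepsilon\le2\Delta$. Now (1) and $\|\hat x-x\|\le\Delta/2$ give accuracy for large $C_1$.

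*A candidate is accepted early.* Let $J$ be the least power of two that is at least $\max\{1,j,\varepsilon^2/\tau^2\}$. In a regular phase, $J\le k$ and $\theta\in\mathcal C_J$. By Lemmas 2 and 3, step 2(c) stops by level $J$, except with probability $(3/4)^{4L}\le e^{-L}$. Moreover $\varepsilon^2/\tau^2=\rho\varepsilon^2/\Delta\le\rho\varepsilon$, so $J\le2(1+j+\rho\varepsilon)$.

*Regret in the regular phases.* By (E) and induction, $\pi^\circ$ survives all regular phases, and the policies played in such a phase have gap at most $12\gamma\Delta$. The phase lasts $\tilde O(J\rho/\Delta)$ rounds. Since $\rho^2\le T$, its regret is
$$\tilde O(J\rho)=\tilde O(\rho+jT/\rho+T\varepsilon).$$
There are at most $L$ phases.

*Regret afterwards.* Let $\Delta$ belong to the last regular phase. The active set only shrinks, so all later policies have gap at most $6\gamma\Delta$.

- If $\Delta>1/\rho$, the next phase is not regular, so $\Delta<2\max\{j/\rho,\varepsilon\}$.
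- If $\Delta=1/\rho$ and $j\ge1$, then $\Delta\le j/\rho$.
- If $\Delta=1/\rho$ and $j=0$, step 3 plays $\pi_{\theta_0}$, whose gap is at most $2\varepsilon$.

In each case the remaining regret is $\tilde O(jT/\rho+T\varepsilon)$. ∎

*Proof of Theorem 1(a).* Take $\theta_0=H^\dagger\sum_nz_ny_n$ and $\rho\in(\sqrt T/2,\sqrt T]$. For $i=0,1,\dots$ in turn, append to a list the first $\min\{2^i,d\}$ eigenvectors of $H$, followed by the coordinate vectors of a set attaining $w_{2^i}$. For $j<d$, let $S_j$ be the span of the first $j$ vectors in the list.

Then $S_{8k}$ contains the first $k$ eigenvectors and the coordinates of a set attaining $w_{k'}$ for some $k'\ge k$. The least-squares error along eigenvector $i$ has second moment at most $1/\lambda_i$. Hence
$$\mathbb E\|P_{8k}(\theta-\theta_0)\|\le\sigma_k+Vw_k.$$
Apply Theorem 2(a) conditionally on the offline data, with $j=8k$ for the best $k$, and use $\mathrm{Reg}(T)\le2T$. ∎

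## Appendix B. Shift Measured in Rewards

Write $\delta=\theta-\theta_0$, so $\|\delta\|\le2$. The variant changes Algorithm 1 in three ways.

1. Only the phases with $k\ge d$ are run. In these phases $P_k=0$.
2. Before computing $\tilde x$, Design replaces $p$ by the empirical distribution of $m=\lceil C_2kL^3\rceil$ independent draws $\pi_1,\dots,\pi_m$ from $p$. Put $D=m+d$.
3. Before step 2(c), it runs Verify$(\theta_0)$ $4L$ times. It then runs Tolerate$(J)$, defined below, for increasing powers of two $J\in[L\sqrt D,d]$. At the first acceptance it sets $\hat\theta=\theta_0$ and goes to step 2(d).

Lemma 1 remains valid for large $C_2$. Indeed, let $W=\Lambda_k+\mathbb E_pxx^\top$ for the original $p$. The matrices $W^{-1/2}(\Lambda_k+x(\pi_i)x(\pi_i)^\top)W^{-1/2}$ have mean $I$, and norm $O(kL^2)$ by (2). By (F2), the replacement at most doubles (2), outside a negligible event.

The test rests on two lemmas, proved in Appendix D.

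**Lemma 4.** *Let $\mathcal K\subset\mathbb R^D$ be nonempty, closed, convex and symmetric. Let $g\sim\mathcal N(0,s^2I)$ and $F(y)=\mathbb E\operatorname{dist}(y+g,\mathcal K)^2$. For every $y$ and every $\alpha\in[0,\frac12]$,*
$$\operatorname{dist}(y,\mathcal K)^2\le F(y)-F(0)\le\alpha Ds^2+2\operatorname{dist}(y,\alpha\mathcal K)^2.$$

**Lemma 5.** *Suppose i.i.d. samples are $\sqrt5$-sub-Gaussian about an unknown mean $y$. For any $\sigma>0$, one can use $O(L+L^3/\sigma^2)$ of them to generate a variable within total variation $O(e^{-L})$ of $\mathcal N(y,\sigma^2)$.*

**Tolerate$(J)$.** Let $\|v\|_\sharp$ be the average of $\max_{a\in\mathcal A_t}|\langle a,v\rangle|$ over the rounds that produced $\hat x$. Note that $|\langle\hat x(\pi),v\rangle|\le\|v\|_\sharp$. Define
$$\Phi v=\big(m^{-1/2}(\langle\tilde x(\pi_i),v\rangle)_{i\le m},\ \tau v\big)\in\mathbb R^D,\qquad\mathcal K=\{\Phi v:\|v\|_\sharp\le\Delta\},\qquad s=\tau/\sqrt J.$$

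Apply Lemma 5 with $\sigma=s\sqrt m$ to the residuals $R_t-\langle A_t,\theta_0\rangle$ of each $\pi_i$, and divide the outputs by $\sqrt m$. Append $d$ independent $\mathcal N(0,s^2)$ variables. Outside a negligible event, the result can be coupled to equal $Y\sim\mathcal N(y,s^2I)$, where
$$y=\big(m^{-1/2}(\langle x(\pi_i),\delta\rangle)_{i\le m},\ 0\big).$$
Accept if $\operatorname{dist}(Y,\mathcal K)\le\sqrt{F(0)+19\tau^2}+3s\sqrt L$. Since $k\le1/\tau^2$, the test takes $\tilde O(J/\tau^2)$ rounds.

**Lemma 6.** *Outside a negligible event, Tolerate$(J)$ accepts if $J\ge D\|\delta\|_\sharp/\Delta$, and it accepts only if $\theta_0$ is accurate.*

*Proof.* Lemma 1 gives $\|y-\Phi\delta\|\le3\tau$. By (F3), we may assume $|\operatorname{dist}(Y,\mathcal K)-\sqrt{F(y)}|\le3s\sqrt L$.

Let $\alpha=\|\delta\|_\sharp/\Delta$ and suppose $J\ge\alpha D$. Then $\alpha\le d/D\le\frac12$, and $\Phi\delta\in\alpha'\mathcal K$ for $\alpha'=J/D\in[\alpha,\frac12]$. Lemma 4 gives $F(y)-F(0)\le\tau^2+18\tau^2$, so the test accepts.

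Conversely, acceptance implies $\sqrt{F(y)}\le\sqrt{F(0)+19\tau^2}+6s\sqrt L$. We have $F(0)\le Ds^2$ and $s^2\le\tau^2/(L\sqrt D)$, so Lemma 4 yields
$$\operatorname{dist}(y,\mathcal K)^2\le19\tau^2+12s\sqrt{L(Ds^2+19\tau^2)}+36s^2L\le C\tau^2.$$
Thus some $v$ has $\|v\|_\sharp\le\Delta$ and $\|\Phi(\delta-v)\|=O(\tau)$. The second block of $\Phi$ gives $\|\delta-v\|=O(1)$. The first block and Lemma 1 then give $\|\delta-v\|_p=O(\tau)$. Applying (1) to $\delta-v$ shows that $|\langle\hat x(\pi),\delta\rangle|\le\Delta+CL\Delta$, which implies accuracy. ∎

*Proof of Theorem 2(b).* Write $\varepsilon=\varepsilon_\infty$, and note that $\operatorname{gap}(\pi_{\theta_0})\le2\varepsilon$. If $\rho<d$, no phase is run and the regret is at most $2T\min\{1,\varepsilon\}$.

Otherwise every phase is regular for $j=d$. By Appendix A and Lemmas 3 and 6, each phase ends with an accurate $\hat\theta$ within $\tilde O(d/\tau^2)$ rounds, and plays only policies with gap at most $12\gamma\Delta$. We show that it also ends within $\tilde O((1+\rho\varepsilon)/\tau^2)$ rounds.

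If $\varepsilon\le\tau$, then $\|\delta\|_p\le\tau$, so one of the calls to Verify$(\theta_0)$ accepts.

If $\varepsilon>\tau$, a multiplicative Chernoff bound gives $\|\delta\|_\sharp\le2\varepsilon+2L/n_0\le3\varepsilon$. Also $\sqrt k=k\tau/\Delta<k\varepsilon/\Delta=\rho\varepsilon$. Since $D=\tilde O(k)$,
$$J^*:=\max\{L\sqrt D,\ 3D\varepsilon/\Delta\}=\tilde O(\rho\varepsilon).$$
Either the anchor is accepted by level $2J^*$, or $d<2J^*$. Both cases give the claimed length.

The phases therefore cost $\tilde O(\rho\min\{d,1+\rho\varepsilon\})$, which is within the bound. In the last phase $\Delta<2d/\rho$, so the final policy has gap $\tilde O(d/\rho)$. If that policy is $\pi_{\theta_0}$, its gap is also at most $2\varepsilon$. If $\pi_{\theta_0}$ was eliminated, (E) gives $2\varepsilon>\gamma\Delta$, so the final gap is at most $6\gamma\Delta<12\varepsilon$. ∎

## Appendix C. Proof of the Lower Bounds

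All noise in this appendix is standard Gaussian. For a vector $t$, let $\operatorname{tail}_k(t)$ be its Euclidean norm after its $k$ largest entries in absolute value are removed.

**Lemma 7.** *Fix an orthonormal basis and $t\in[0,\infty]^d$. Suppose every $\theta\in\mathbb B$ with $|\theta_i|\le t_i$ is paired with an offline law, and that flipping one sign of $\theta$ changes this law by KL divergence at most $2$. Then for each $k$ there is an action set on which every algorithm has, for one such $\theta$, regret at least $cTr$, where*
$$r=\min\{1,\ (k+1)/\sqrt T,\ \operatorname{tail}_k(t)\}.$$

*Proof.* Assume $r>0$. We have $\sum_i\min\{t_i^2,r^2/(k+1)\}\ge r^2$: either $k+1$ terms equal $r^2/(k+1)$, or the sum is at least $\operatorname{tail}_k(t)^2$. So there is a vector $b$ with $\|b\|=r$ and $b_i^2\le\min\{t_i^2,r^2/(k+1)\}$.

Use the actions $(\pm b_i/r)_i$ and the parameters $(\pm b_i)_i$. Flipping sign $i$ changes every mean reward by $2b_i^2/r\le2/\sqrt T$. The total KL divergence, offline and online, is therefore at most $4$. A wrong sign in coordinate $i$ costs $2b_i^2/r$. By (F4), for uniformly random signs it occurs in each round with probability at least $e^{-4}/4$. Summing over coordinates and rounds gives $e^{-4}Tr/2$. ∎

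*Proof of Theorem 1(b).* First use the eigenbasis of $H$, with $t_i=\lambda_i^{-1/2}$ and $\theta^{\rm off}=\theta$. The offline divergence is $2\theta_i^2\lambda_i\le2$, and $\operatorname{tail}_k(t)=\sigma_k$.

Next use the basis of $\mathcal B$, with $\theta^{\rm off}=0$ and $t_i=V|b_i|$ for some $b\in\mathcal B$. These instances lie in $\mathcal I(V)$ by convexity and sign invariance. Let $j=\lfloor k/2\rfloor$. By the minimax theorem, applied in the variables $b_i^2$,
$$\max_{b\in\mathcal B}\operatorname{tail}_j(b)^2=\min_{q\in[0,1]^d,\ \sum_iq_i\le j}\ \max_{b\in\mathcal B}\sum_i(1-q_i)b_i^2\ \ge\ \frac{w_k^2}2,$$
because at most $k$ of the $q_i$ exceed $1/2$.

Put $u_k=\sigma_k+Vw_k$. The two applications of Lemma 7 give the lower bound $cT\min\{1,(k+1)/\sqrt T,u_k\}$ for every $k$. Take the least $k$ with $u_k\le(k+1)/\sqrt T$. This index gives $cT\min\{1,u_k\}$. If $k\ge1$, the index $k-1$ gives $cT\min\{1,k/\sqrt T\}$. The larger of the two is at least $c\Psi/2$. ∎

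*Proof of Theorem 3(a).* Use the actions $0$ and $a_i=(e_d+e_i)/\sqrt2$ for $i<d$. Let $r=\min\{1/3,(d-1)/R_0\}$ and $\theta=\theta^{\rm off}=-re_d$. Some $a_i$ is played at most $\sqrt2R_0/(r(d-1))$ times in expectation.

Now add $2re_i$ to $\theta$ and keep $\theta^{\rm off}$. The divergence between the two instances is at most $\sqrt2$, and $a_i$ becomes optimal by a margin of $r/\sqrt2$. Applying (F4) to the event that $a_i$ is played more than $T/2$ times gives $2R_1\ge R_0+R_1\ge cTr$. ∎

*Proof of Theorem 3(b).* We work in dimension $d+1$, which affects only constants. Here $o(1)$ refers to $d\to\infty$.

*Construction.* Let $\nu=\mathcal N(0,I_d/d)$, $Q=\{u:\frac34\le\|u\|^2\le2\}$ and $m=\lceil e^{d/128}\rceil$. The intersections of $Q$ with superlevel sets of quadratic polynomials have VC dimension $O(d^2)$. By (F5), for large $d$ there are points $v_1,\dots,v_m$ whose empirical measure is within $m^{-1/3}$ of $\nu$ on all these sets. Let $X$ list the $v_i$ that lie in $Q$.

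The actions are $0$ and $(1,v)/3$ for $v\in X$. Fix $\theta^{\rm off}=(-\frac12,0)$ and consider the parameters $\theta_u=r(-\frac12,u)$. For a small constant $c_1$, set
$$r=\min\{1/2,\ c_1d^2/(48R_0)\},\qquad n=48R_0/r,$$
so that $nr^2\le c_1d^2$. Let $G$ be the event that nonzero actions are played at most $n$ times.

*The case $u\sim\nu$.* With probability $1-o(1)$, we have $u\in Q$ and $\max_{v\in X}\langle v,u\rangle\le\frac14$, since $me^{-d/64}\to0$. Then $0$ is optimal and every other action has gap at least $r/12$. Markov's inequality gives $\Pr(G,\ u\in Q)\ge\frac34-o(1)$.

*The likelihood has no high peak.* Stop the run before it observes more than $n$ rewards of nonzero actions. The stopped transcript determines $G$, and its likelihood $\ell(\cdot)$ is the exponential of a quadratic in $u$. Write $\bar\ell=\int\ell\,d\nu$.

Let $\xi$ be the sum, over the observed nonzero plays $v$, of the noise times $rv/3$. Then $\mathbb E\|\xi\|^2\le nr^2$. For $u,u'\in Q$, with $u$ the true value,
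$$\log\ell(u')-\log\ell(u)\le\langle\xi,u'-u\rangle\le3\|\xi\|.$$
The mean of $\log(\ell(u)/\bar\ell)$ is the mutual information between $u$ and the transcript. It is at most $nr^2/(2d)$, because every posterior is Gaussian with covariance at most $I/d$. The negative part of this logarithm has mean at most $1$, because $\mathbb E[\bar\ell/\ell(u)]=1$.

Let $K$ be the event $\sup_Q\ell\le m^{1/4}\bar\ell$. For small $c_1$ and large $d$, Markov's inequality gives
$$\Pr(K^c,\ u\in Q)\le\frac{3\sqrt{c_1}\,d+c_1d/2+1}{d/512}\le\frac14.$$

*The case of $u$ uniform on $X$.* Integrating over the level sets of $\ell$ gives
$$\frac1m\sum_{v\in X}\ell(v)\ge\int_Q\ell\,d\nu-m^{-1/3}\sup_Q\ell.$$
Integrate this over the transcripts in $G\cap K$. For $u$ uniform on $X$, the probability of $G$ is then at least $\frac12-o(1)-m^{-1/12}\ge\frac14$.

For $u\in X$, action $0$ has gap at least $r/12$. If $n\le T/2$, this gives $R_1\ge Tr/96$. If $n>T/2$, then $R_1\ge R_0>Tr/96$. ∎

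## Appendix D. Proof of Lemmas

*Proof of Lemma 1.* Design uses $(L+2)n_0$ rounds. By (F1) and a union bound over $\Pi_k$, each feature estimate is uniformly within $\Delta/2$ of $x$. By (F1) in the space $L^2(q;\mathbb R^d)$, its root mean square error is at most $\tau$ under any distribution $q$ fixed beforehand. We use the latter for $x_r$ with $q\propto\mu_r$, and for $\tilde x$ with $q=p$. All exceptions are negligible.

*The first mass is at most one.* Each $G_r$ grows logarithmically in $|\mu|$, so the maximizers exist. Hadamard's inequality in a basis adapted to $S_k$ gives
$$G_1(\mu)\le k\log(1+|\mu|/\Delta^2)+k|\mu|.$$
This is less than $\kappa_1|\mu|$ when $|\mu|>1$. Hence $|\mu_1|\le1$.

*The masses halve.* Let $\hat\Sigma(\mu)$ and $\Sigma_r(\mu)$ be the second-moment matrices of $\hat x$ and $x_r$ under $\mu$. For $e=\hat x-x_r$, we have $\|e\|^2_{\Lambda_k^{-1}}\le\Delta^2/\tau^2=k$ and
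$$\hat x\hat x^\top\preceq(1+\eta)x_rx_r^\top+(1+\eta^{-1})ee^\top.$$
Also $(1+\eta^{-1})k\le\eta\kappa_r$. By concavity of $\log\det$, for every $W\succeq\Lambda_k$,
$$\log\det(W+\hat\Sigma(\mu))\le\log\det(W+(1+\eta)\Sigma_r(\mu))+\eta\kappa_r|\mu|.$$
The same holds with $\hat\Sigma$ and $\Sigma_r$ exchanged. Apply these two inequalities to the two terms of $G_{r+1}$, and then use the optimality of $\mu_r$. For every measure $\nu$,
$$\begin{aligned}G_{r+1}(\nu)&\le G_r\big((1+\eta)^2\mu_r+\nu\big)-G_r(\mu_r)+(2+\eta)\eta\kappa_r|\mu_r|\\&\le\kappa_r|\nu|+6\eta\kappa_r|\mu_r|.\end{aligned}\tag3$$
Comparison with the zero measure gives $G_{r+1}(\mu_{r+1})\ge(1+12\eta)\kappa_r|\mu_{r+1}|$. Together with (3), this yields $|\mu_{r+1}|\le|\mu_r|/2$.

*Conclusion.* Since $\kappa_L=O(kL^2)$ and $k\le\sqrt T$, we have $6\eta\kappa_L|\mu_L|\le\frac12$ for large $C_0$. In (3) with $r=L$, let $\nu$ put mass $1/\kappa_L$ on $\pi$. This gives $\|\hat x(\pi)\|^2_{M_{L+1}^{-1}}\le4\kappa_L$.

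Because $\sum_r|\mu_r|\le2$, the mean square bounds give $M_{L+1}\preceq6(\Lambda_k+\mathbb E_pxx^\top)$. Finally $\|\hat x-x\|^2_{\Lambda_k^{-1}}\le k$, so (2) holds for both $x$ and $\hat x$. Cauchy–Schwarz then gives (1). ∎

*Proof of Lemma 2.* Let $v=\hat\theta-\theta$, $s=\|v\|_{\tilde\Sigma}$, $\xi=\hat g-\mathbb E\hat g$ and $W=\tilde\Sigma+\Lambda_j$. We have $\mathbb E\hat g-\tilde\Sigma\theta=\mathbb E_p[\tilde x\langle x-\tilde x,\theta\rangle]$. The optimality of $\hat\theta$ therefore gives
$$s^2\le2\langle v,\hat g-\tilde\Sigma\theta\rangle\le2\|v\|_W\|\xi\|_{W^{-1}}+2s\tau.$$
Both $\theta$ and $\hat\theta$ lie in $\mathcal C_j$, so $\|v\|^2_{\Lambda_j}\le8\tau^2$ and $\|v\|_W\le s+3\tau$.

Write $A=\Lambda_j^{-1/2}\tilde\Sigma\Lambda_j^{-1/2}$ in a basis adapted to $S_j$. Then
$$\operatorname{tr}(\tilde\Sigma W^{-1})=\operatorname{tr}\big(A(I+A)^{-1}\big)\le\sum_i\min\{1,A_{ii}\}\le j+j\operatorname{tr}\tilde\Sigma\le2j.$$
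Since $\mathbb E[R_t^2\mid\pi_t]\le2$, we get $\mathbb E\|\xi\|^2_{W^{-1}}\le4j/n\le4\tau^2$. So $\|\xi\|_{W^{-1}}\le3\tau$ with probability at least $1/2$. In that case $s^2\le8\tau s+18\tau^2$, hence $s\le10\tau$ and $\|v\|_p\le s+\tau\|v\|\le12\tau$. ∎

*Proof of Lemma 3.* There are at most $L$ scales, and each uses at most $164L/\beta^2$ rounds. Let $\varphi(\pi)=\langle x(\pi),\theta-u\rangle\in[-2,2]$. The residuals of $\pi$ are $\sqrt5$-sub-Gaussian about $\varphi(\pi)$. So each average at scale $h$ is within $h/4$ of $\varphi(\pi)$, except with probability $2e^{-L}$.

Suppose $\mathbb E_p\varphi^2\le144\tau^2$. By Markov's inequality and a union bound, the probability that some draw has $|\varphi|>h/4$ at its scale is at most $16L\,\mathbb E_p\varphi^2/\beta^2\le\frac14$. This proves the acceptance claim.

Suppose instead that $\|u-\theta\|_p>215L^{3/2}\tau$, so $\mathbb E_p\varphi^2>5L^2\beta^2$. Since
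$$\mathbb E_p\varphi^2\le\beta^2+\sum_h4h^2\,p(|\varphi|>h),$$
some scale has $p(|\varphi|>h)>L\beta^2/h^2$. A policy with $|\varphi|>h$ is drawn at that scale except with probability $e^{-L}$, and it causes rejection. ∎

*Proof of Lemma 4.* Let $q_\pm$ be the projections of $g\pm y$ onto $\mathcal K$. Both $(q_++q_-)/2$ and $(q_+-q_-)/2$ lie in $\mathcal K$. The parallelogram law gives
$$\begin{aligned}\|g+y-q_+\|^2+\|g-y-q_-\|^2&=2\Big\|g-\frac{q_++q_-}2\Big\|^2+2\Big\|y-\frac{q_+-q_-}2\Big\|^2\\&\ge2\operatorname{dist}(g,\mathcal K)^2+2\operatorname{dist}(y,\mathcal K)^2.\end{aligned}$$
Taking expectations and using that $F$ is even proves the lower bound.

For the upper bound, write $y=y_1+y_2$, where $y_1$ is the projection of $y$ onto $\alpha\mathcal K$. Let $q$ be the projection of $g$ onto $\mathcal K$. Since $2y_1+(1-2\alpha)q\in\mathcal K$,
$$F(2y_1)\le\mathbb E\|(1-2\alpha)(g-q)+2\alpha g\|^2\le F(0)+2\alpha Ds^2.$$
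By symmetry $\mathbb E(g-q)=0$, so $F(2y_2)\le\mathbb E\|2y_2+g-q\|^2=F(0)+4\|y_2\|^2$. Since $F$ is convex, averaging these two bounds finishes the proof. ∎

*Proof of Lemma 5.* Average the samples in batches of size $\lceil CL^2/\sigma^2\rceil$, and rescale so that $\sigma=1$. Each batch mean is then $(c/L)$-sub-Gaussian about $y$, with $c$ as small as we wish. Take one batch mean $B_0$ and put $\zeta=y-B_0$. Except with probability $e^{-L}$, we have $|\zeta|\le1/(4\sqrt L)$.

A trial draws $Z\sim\mathcal N(0,1)$ and fails if $|Z|>2\sqrt L$. Otherwise it draws $K\sim\mathrm{Poisson}(2)$ and fresh batch means $B_1,\dots,B_K$. It succeeds with probability
$$\prod_{i=1}^K\frac{1+\operatorname{clip}(Z(B_i-B_0))}2,$$
where clip truncates to $[-1,1]$. At the first success, output $B_0+Z$.

Given $B_0$ and $Z=z$ with $|z|\le2\sqrt L$, the success probability is $e^{f(z)-1}$, where $f(z)=\mathbb E\operatorname{clip}(z(B_1-B_0))$. Here $|z\zeta|\le\frac12$ and $z(B_1-y)$ is $(2c/\sqrt L)$-sub-Gaussian, so $|f(z)-z\zeta|\le e^{-L}$.

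The accepted $Z$ therefore has density proportional to $e^{-(z-\zeta)^2/2}(1+O(e^{-L}))$ on $|z|\le2\sqrt L$. This law is within $O(e^{-L})$ of $\mathcal N(\zeta,1)$. Each trial succeeds with probability at least $e^{-2}/2$, so stopping after $O(L)$ batches changes the output law by only $O(e^{-L})$. ∎

## Appendix E. Useful Lemmas

**(F1) Vector Hoeffding bound.** The average of $n$ i.i.d. vectors of norm at most one in a Hilbert space is within $(1+\sqrt{2u})/\sqrt n$ of its mean, with probability at least $1-e^{-u}$. This follows from McDiarmid's inequality.

**(F2) Matrix Chernoff bound** (Tropp, 2012). Consider $m$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$. Their average dominates $I/2$ with probability at least $1-de^{-m/(8R)}$.

**(F3) Gaussian concentration.** If $Z\ge0$ is an $s$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}Z\le s^2$ and $\Pr(|Z-\mathbb EZ|>s\sqrt{2L})\le2e^{-L}$. Hence $|Z-\sqrt{\mathbb EZ^2}|\le3s\sqrt L$ with probability at least $1-2e^{-L}$, for $L\ge1$.

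**(F4) Bretagnolle–Huber inequality.** For any event $A$, we have $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.

**(F5) Vapnik–Chervonenkis inequality.** For a class of sets of VC dimension $v\ge1$, the expected largest difference between a probability measure and its empirical measure on $m\ge2$ independent points is at most $C\sqrt{v\log m/m}$.
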